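\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\eps{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE\bf Pathwise turnpike rates and strict dissipativity for
controllable nonconvex optimal control problems with previewed random prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
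We study discrete-time optimal control problems on compact sets whose stage
cost contains random prices that are known in advance. No convexity is
assumed. Under finite-time controllability, an arbitrarily small i.i.d.\ price
component with a regular density forces the priced outputs of all near-optimal
trajectories to follow one stationary process on average over time, with an
explicit bound. If, moreover, the optimal transition cost is continuous and the
outputs determine the trajectory, the problem is strictly dissipative along
almost every path. If, in addition, the prices act on the state and the
transition cost is semiconcave, the pathwise turnpike property is exponential,
with an explicit rate.
\end{abstract}

\section{INTRODUCTION}

An optimal control problem (OCP) has the turnpike property if its solutions on
long horizons stay near one distinguished trajectory for most of the time,
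whatever the boundary conditions are. The standard certificate for this
behavior is strict dissipativity \cite{GM16,GPS18}, which also underlies the
analysis of economic model predictive control (MPC) \cite{G13}.

Schie{\ss}l, Ou, Faulwasser, Baumann and Gr\"une \cite{S23} carried this
connection over to the sample paths of stochastic linear-quadratic problems,
where the turnpike is a stationary process; see also \cite{S23b}. For convex
models, stochastic turnpike theorems have a long history in economics
\cite{AE87}. The general nonlinear theory \cite{S23c,S25}, however, takes
strict dissipativity as a hypothesis. It is natural to ask when this hypothesis
holds, since without convexity it fails already for very simple deterministic
problems.

We show that randomness itself can be the reason. We consider systems on
compact sets that are controllable in finite time and whose cost contains a
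term $\ip{W(k)}{h(x,u)}$. The prices $W(k)$ are i.i.d., have a regular density,
and may be arbitrarily small. The dynamics may be unstable or chaotic. There
are three main results. First, for merely lower semicontinuous costs, the
outputs $h(x,u)$ of all near-optimal trajectories have a common stationary
turnpike, with a bound that depends on the problem only through two numbers
(Theorem~\ref{thm_universal}). Second, under a continuity and observability
condition, strict dissipativity holds pathwise and in mean square
(Theorem~\ref{thm_dissi}). Third, if in addition the prices act on the state
and the transition cost is semiconcave, optimal states approach the turnpike
exponentially fast, at an explicit rate (Theorem~\ref{thm_exp}).

Our information structure differs from that of \cite{S23}: the optimizer knows
the data on its horizon, as with a price forecast. The results therefore do not
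contain those of \cite{S23}. Long finite forecasts give an approximate version
(Remark~\ref{rem_forecast}), while short ones may give no turnpike at all
(Section~\ref{sec_example}).

The closest earlier results come from two other fields. For randomly forced
mechanical Lagrangians on a torus, uniqueness and hyperbolicity of the global
minimizer were proved in \cite{EKMS,IK03,KZ17}, and exponential convergence in
every dimension in \cite{IKZ}. The last result uses smooth potentials,
conditions on the support of the noise, and nonuniformly hyperbolic dynamics.
We use none of these, allow controlled dynamics with constraints, and obtain an
explicit rate. On the other hand, \cite{IKZ} admits rougher densities than we
do. Quadratic growth of the cost at a single time instant already appears in
\cite{KZ17}. In statistical mechanics, random fields are known to remove the
influence of boundary conditions on spatial averages in low dimensions
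\cite{AW90,DHP}. Our iteration over scales is inspired by \cite{DHP}.
Theorem~\ref{thm_universal} bounds the average of the distances instead of the
distance of the averages. The corresponding statement in two space dimensions
is conjectured in \cite{DHP} and is not addressed here.

Section~\ref{sec_setting} fixes the setting and proves the growth estimate on
which everything else rests. Section~\ref{sec_stationary} constructs the
stationary solution. Section~\ref{sec_dissi} treats dissipativity, exponential
convergence and MPC. Examples follow in Section~\ref{sec_example} and a summary
in Section~\ref{sec_summary}.

\section{SETTING AND PRELIMINARIES}\label{sec_setting}

\subsection{Problem formulation}

Let $\X$ and $\U$ be compact metric spaces. We write $d$ for the metrics on
$\X$ and on $\X\times\U$ and assume $d\le1$. Consider the system
\begin{equation}\label{eq_sys}
\begin{split}
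x(k+1)&=f(y(k),D(k)),\\
y(k)&=(x(k),u(k))\in\Y(D(k)),
\end{split}
\end{equation}
with output $z(k)=h(y(k))$ and stage cost
\begin{equation*}
\ell_k(y)=g(y,D(k))+\ip{W(k)}{h(y)}.
\end{equation*}
The process $(D(k))_{k\in\Z}$ is stationary and ergodic with values in a Polish
space. It may contain disturbances, demands and correlated price components.
The vectors $W(k)\in\R^p$ are i.i.d., integrable and independent of $D$.

For each value $\xi$ of $D(k)$, the set $\Y(\xi)\subset\X\times\U$ is compact,
$f(\cdot,\xi):\Y(\xi)\to\X$ is continuous, and $g(\cdot,\xi)$ is lower
semicontinuous. All data are jointly Borel measurable, and
$\E\sup_y|g(y,D(0))|<\infty$. The map $h:\X\times\U\to\R^p$ is continuous and
scaled so that $|h|\le1$ in the Euclidean norm.

We work on the completed canonical probability space of $(D,W)$. Its time shift
$\theta$ is ergodic because $W$ is i.i.d.\ and independent of $D$. A family of
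random objects $Q(k)$ is called \emph{stationary} if $Q(k)=Q(0)\circ\theta^k$.
Suprema and selections of minimizers are measurable by the usual projection and
selection theorems \cite[Ch.~7]{BS78}.

Intervals $I=[i,j)$ consist of integers. A \emph{trajectory} on $I$ is a
solution $y$ of \eqref{eq_sys} for $k\in I$. Its endpoints are $x(i)$ and
$x(j)$, and its cost is $J_I(y)=\sum_{k\in I}\ell_k(y(k))$. Let $V_I(x,x')$ be
the least cost of a trajectory with endpoints $x,x'$, or $+\infty$ if there is
none. The \emph{excess} of $y$ is
\begin{equation*}
e_I(y)=J_I(y)-V_I(x(i),x(j))\ge0,
\end{equation*}
and $y$ is \emph{optimal} if $e_I(y)=0$. All of this refers to a fixed
realization of $(D,W)$. A trajectory that solves the OCP on $I$ up to an error
$\delta$ has excess at most $\delta$, for any initial condition, terminal
constraint and terminal cost.

Replacing pieces of $y$ by optimal ones shows that
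\begin{equation}\label{eq_super}
\textstyle\sum_l e_{I_l}(y)\le e_I(y)
\end{equation}
for disjoint intervals $I_l\subset I$. A trajectory on $\Z$ is called
\emph{complete}. For such a trajectory we put $e(y)=\sup_Ie_I(y)$ and call it
optimal if $e(y)=0$.

The next two assumptions are in force throughout.

\begin{assumption}[Controllability]\label{a_contr}
There is $m\in\N$ such that, almost surely, the set $\mathcal R(k)$ of states
reachable at time $k+m$ from $x$ at time $k$ is nonempty and the same for all
$x\in\X$.
\end{assumption}

\begin{assumption}[Regular density]\label{a_noise}
$W(0)$ has a density $\varphi$, and there is $a\ge1$ such that
$\varphi_r(w):=\inf_{|v|\le r}\varphi(w+v)$ satisfies
\begin{equation*}
\int\varphi_r(w)\,dw\ge e^{-ar}\quad\text{for }0<r\le1/a.
\end{equation*}
\end{assumption}

Uniform distributions on boxes or balls satisfy Assumption~\ref{a_noise}, and
by Jensen's inequality so do nondegenerate Gaussians. Multiplying $W$ by
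$\sigma\in(0,1]$ only replaces $a$ by $a/\sigma$.

The costs of any two trajectories on $[k,k+m)$ differ by at most
\begin{equation*}
M(k):=2\sum_{l=k}^{k+m-1}\Big(1+\sup_y|g(y,D(l))|+|W(l)|\Big).
\end{equation*}
Put $\bar M=\E M(0)\ge2m$. If $I=[i,j)$ and $|I|\ge m$, then $V_I$ is finite
exactly on $\X\times\mathcal R(j-m)$. By replacing the first or the last $m$
steps, we see that on this set $V_I$ varies by at most $M(i)$ in its first
argument and by at most $M(j-m)$ in its second. Hence
\begin{equation}\label{eq_glue}
J_I(y)\le\min J_I+e_I(y)+M(i)+M(j-m),
\end{equation}
where the minimum is taken with both endpoints free.

\subsection{Deterministic and Pathwise Dissipativity}

A deterministic time-invariant OCP is strictly dissipative at a steady state
$y^s$ if
\begin{equation*}
\ell(y)-\ell(y^s)+\lambda(x)-\lambda(f(y))\ge\rho(d(y,y^s))
\end{equation*}
for all admissible $y=(x,u)$. Here the storage function $\lambda$ is bounded
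below, and $\rho$ belongs to the class $\K_\infty$ of continuous, strictly
increasing, unbounded functions with $\rho(0)=0$. This property excludes, for
instance, two optimal steady states or an optimal periodic orbit. Following
\cite{S23}, we replace the steady state by a stationary process, and we require
the inequality for each realization.

\begin{definition}\label{def_dissi}
The OCP is \emph{pathwise strictly dissipative} at a stationary complete
trajectory $Y^s$ if there are stationary random functions $\lambda(k,\cdot)$
and $\rho_k\in\K_\infty$, with $\E\sup_x|\lambda(0,x)|<\infty$, such that
almost surely
\begin{multline}\label{eq_dissi}
\ell_k(y)-\ell_k(Y^s(k))+\lambda(k,x)-\lambda(k+1,x^+)\\
\ge\rho_k\big(d(y,Y^s(k))\big)
\end{multline}
for all $k$ and all $y=(x,u)\in\Y(D(k))$, where $x^+=f(y,D(k))$.
\end{definition}

\subsection{Growth Induced by Random Prices}

For a convex function $\psi$ and a subgradient $v\in\partial\psi(\zeta)$, write
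\begin{equation*}
B_\psi(z,\zeta,v)=\psi(z)-\psi(\zeta)-\ip{v}{z-\zeta}\ge0.
\end{equation*}
If $\psi=\kappa|\cdot|^2$, this equals $\kappa|z-\zeta|^2$. The following lemma
adapts the contact set argument behind the Alexandrov--Bakelman--Pucci estimate
\cite{CC95}. What matters for us is that, for $r$ of order $1/n$, the
probability does not deteriorate as $n$ grows.

\begin{lemma}\label{lem_abp}
Let $\mathcal Y$ be a compact metric space, $H:\mathcal Y\to\R$ bounded and
lower semicontinuous, and $z:\mathcal Y\to(\R^p)^n$ continuous. Let
$\psi:(\R^p)^n\to\R$ be convex. Suppose that each of the $n$ components of
every subgradient of $\psi$ on $z(\mathcal Y)$ has norm at most $r\le1/a$. Let
$W$ consist of $n$ independent vectors with density $\varphi$, and put
$J=H+\ip{W}{z}$. Then, with probability at least $e^{-arn}$, there are
$y^*\in\mathcal Y$ and $v\in\partial\psi(z(y^*))$ such that
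\begin{equation*}
J(y)-J(y^*)\ge B_\psi(z(y),z(y^*),v)\quad\text{for all }y\in\mathcal Y.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of values of $W$ for which the conclusion holds. It
is closed, by compactness and lower semicontinuity.

Put $F=H-\psi\circ z$, and let $Z(w)$ be the set of outputs $z(y)$ of the
minimizers of $F+\ip{w}{z}$. The map $Z$ has a closed graph. The elements of
$Z(w)$ are supergradients of the concave function
$w\mapsto\min(F+\ip{w}{z})$. Hence $Z(w)$ is a single point $\zeta(w)$ for
almost every $w$. Rearranging the minimality inequality gives
\begin{equation*}
\zeta\in Z(w),\ v\in\partial\psi(\zeta)
\quad\Longrightarrow\quad w-v\in\mathcal G.
\end{equation*}
For a compact set $A$, let $A'$ be the compact set of all such points $w-v$
with $w\in A$. We claim that $\vol A'\ge\vol A$.

Choose a dense sequence $\zeta_i$ in $z(\mathcal Y)$ and subgradients
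$v_i\in\partial\psi(\zeta_i)$. Put $L_i=\psi(\zeta_i)+\ip{v_i}{\cdot-\zeta_i}$
and $\psi_j=\max_{i\le j}L_i$. Then $\psi_j\le\psi$, and $\psi_j\to\psi$
uniformly on $z(\mathcal Y)$. Fix $j$. Up to a null set, split $A$ into Borel
sets $A_1,\dots,A_j$ according to the least index $i$ with
$L_i(\zeta(w))=\psi_j(\zeta(w))$.

If $w\in A_i$, then $\zeta(w)$ minimizes $\psi_j-\ip{v_i}{\cdot}$. It is
therefore the output of a minimizer of
\begin{equation*}
F+\psi_j\circ z+\ip{w-v_i}{z}.
\end{equation*}
This problem also has a unique optimal output for almost every price vector,
and that output determines $i$. So the translates $A_i-v_i$ are disjoint up to
null sets, and their union $A^{(j)}$ has volume $\vol A$.

The sets $A^{(j)}$ are uniformly bounded. Consider points
$w_j-v_{i_j}\in A^{(j)}$ along a subsequence on which $w_j\to w$,
$\zeta(w_j)\to\zeta$ and $v_{i_j}\to v$. Then $\zeta\in Z(w)$. Passing to the
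limit in
\begin{equation*}
\psi\ge L_{i_j}=\psi_j(\zeta(w_j))+\ip{v_{i_j}}{\cdot-\zeta(w_j)}
\end{equation*}
gives $v\in\partial\psi(\zeta)$, so $w-v\in A'$. Hence every neighborhood of
$A'$ contains $A^{(j)}$ for large $j$, and the claim follows.

If $A\subset\{\varphi_r^{\otimes n}>t\}$, then
$A'\subset\mathcal G\cap\{\varphi^{\otimes n}>t\}$. By inner regularity,
\begin{equation*}
\vol\big(\mathcal G\cap\{\varphi^{\otimes n}>t\}\big)
\ge\vol\{\varphi_r^{\otimes n}>t\}.
\end{equation*}
Integration over $t>0$ yields
$\Prob(W\in\mathcal G)\ge(\int\varphi_r)^n\ge e^{-arn}$.
\end{proof}

\section{STATIONARY SOLUTIONS AND PATHWISE OPTIMALITY}\label{sec_stationary}

We first compare near-optimal trajectories with each other. For $t>0$ let
\begin{equation*}
\Phi_t(I)=\sup_{y,y'}\Big[\sum_{k\in I}|z(k)-z'(k)|^2-te_I(y)-te_I(y')\Big],
\end{equation*}
where $y,y'$ range over all trajectories on $I$. This quantity depends only on
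the data in $I$ and satisfies $0\le\Phi_t(I)\le4|I|$. By \eqref{eq_super}, it
is subadditive under partitions of $I$ into intervals. Lemma~\ref{lem_abp}
makes it small with a probability that is tiny but the same on all scales.
Accumulating this gain over many scales gives the next lemma.

\begin{lemma}\label{lem_scales}
For each $\eta\in(0,1]$ there is an integer
\begin{equation}\label{eq_n}
1\le n\le\exp\exp(128\,a\bar M/\eta^2)
\end{equation}
such that $\E\Phi_n([0,n))\le11\eta n$.
\end{lemma}

\begin{proof}
Put $\Lambda=32\bar M/\eta^2$ and $\beta=2a\Lambda\ge128m/\eta^2$, and let
\begin{equation*}
b=\lceil\beta^2\rceil,\qquad l^*=\lceil16e^\beta/\eta^2\rceil,
\qquad n=b^{l^*}.
\end{equation*}
Then $\log n\le3\beta e^\beta\log\beta\le e^{2\beta}$, which is \eqref{eq_n}.
The numbers $\delta_l=b^{-l}\E\Phi_n([0,b^l))$ lie in $[0,4]$ and are
nonincreasing in $l$. It suffices to show, for $1\le l\le l^*$, that
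\begin{equation}\label{eq_drop}
\delta_{l-1}>11\eta\quad\Longrightarrow\quad
\delta_l\le\delta_{l-1}-\eta^2e^{-\beta}/4.
\end{equation}
Indeed, $\delta_{l^*}>11\eta$ would then imply $\delta_{l^*}\le0$.

Let $N=b^l$, $I=[0,N)$ and $M_I=M(0)+M(N-m)$. By Markov's inequality, the event
\begin{equation*}
\mathcal D=\{\E[M_I\mid D]\le2\bar M/\eta\}
\end{equation*}
has probability at least $1-\eta$. On $\mathcal D$ we have
$\Prob(M_I\le4\bar M/\eta\mid D)\ge1/2$.

Condition on $D$ and on the first and last $m$ prices in $I$. These determine
$M_I$. Apply Lemma~\ref{lem_abp} to the set of all trajectories on $I$, their
outputs on $[m,N-m)$, and $\psi=(\Lambda/N)|\cdot|^2$. We may take
$r=2\Lambda/N\le1/a$, since $N\ge\beta$. In view of \eqref{eq_glue}, with
conditional probability at least $e^{-\beta}$ there is $z^*$ such that
\begin{equation*}
\sum_{k=m}^{N-m-1}|z(k)-z^*(k)|^2\le\frac N\Lambda\big(e_I(y)+M_I\big)
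\end{equation*}
for all $y$. As $2N/\Lambda\le n$, this implies
$\Phi_n(I)\le8m+4NM_I/\Lambda$. The right-hand side is at most $\eta N$ if
$M_I\le4\bar M/\eta$. Thus
\begin{equation}\label{eq_rare}
\Prob(\Phi_n(I)\le\eta N\mid D)\ge e^{-\beta}/2\quad\text{on }\mathcal D.
\end{equation}

Split $I$ into $b$ intervals $I_i$ of equal length and put
$S=N^{-1}\sum_i\Phi_n(I_i)$. Then $S\ge\Phi_n(I)/N$ and $\E S=\delta_{l-1}$.
Given $D$, the variable $S$ is an average of $b$ independent variables in
$[0,4]$. On the event $\mathcal D'=\{\E[S\mid D]\ge3\eta\}$, Hoeffding's
inequality gives
\begin{equation*}
\Prob(S<2\eta\mid D)\le e^{-b\eta^2/8}\le e^{-\beta}/4.
\end{equation*}
Together with \eqref{eq_rare}, this shows that on
$\mathcal D\cap\mathcal D'$ we have $S-\Phi_n(I)/N\ge\eta$ with conditional
probability at least $e^{-\beta}/4$.

Finally, $\delta_{l-1}\le3\eta+4\Prob(\mathcal D')$. If
$\delta_{l-1}>11\eta$, then $\Prob(\mathcal D')>2\eta$ and
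$\Prob(\mathcal D\cap\mathcal D')\ge\eta$. Taking the expectation of
$S-\Phi_n(I)/N\ge0$ proves \eqref{eq_drop}.
\end{proof}

We can now construct a turnpike for the outputs, without any further
assumption.

\begin{thm}\label{thm_universal}
Under Assumptions~\ref{a_contr} and~\ref{a_noise} there is a stationary process
$Z^s$ with the following properties.

(i) For each $\eta\in(0,1]$ there is $n$ satisfying \eqref{eq_n} such that, for
all $N\in\N$,
\begin{multline*}
\E\sup_y\Big[\sum_{k=0}^{N-1}|z(k)-Z^s(k)|^2-n\,e_{[0,N)}(y)\Big]\\
\le11\eta N+4n.
\end{multline*}

(ii) Almost surely, every sequence of trajectories $y_N$ on $[0,N)$ with excess
$o(N)$ satisfies
\begin{equation*}
\frac1N\sum_{k=0}^{N-1}|z_N(k)-Z^s(k)|^2\to0.
\end{equation*}
The same holds on the intervals $[-N,0)$.
\end{thm}

\begin{proof}
Select a minimizer of $J_{[0,L)}$ measurably. Shifting it gives a minimizer on
each interval $[\tau,\tau+L)$, whose output we denote by $z^{L,\tau}$. The
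process
\begin{equation*}
Z_L(k)=\frac1L\sum_{\tau=k-L+1}^{k}z^{L,\tau}(k)
\end{equation*}
is stationary and bounded by $1$.

Let $y$ be a trajectory on $I$, let $L\ge|I|$, and write $\|\cdot\|_I$ for the
Euclidean norm of sequences on $I$. If $I\subset[\tau,\tau+L)$, the minimizer
has excess zero on $I$, so
$\|z-z^{L,\tau}\|_I^2\le\Phi_t(I)+te_I(y)$. At each $k\in I$, the average of
$z^{L,\tau}(k)$ over these $\tau$ differs from $Z_L(k)$ by at most $2|I|/L$.
Therefore
\begin{equation*}
\|z-Z_L\|_I\le\big(\Phi_t(I)+te_I(y)\big)^{1/2}+2|I|^{3/2}/L.
\end{equation*}
By weak compactness in $L^2$ and Mazur's lemma, some sequence of convex
combinations of the $Z_L(0)$, with indices tending to infinity, converges
almost surely. Call the limit $Z^s(0)$ and put $Z^s(k)=Z^s(0)\circ\theta^k$.
Then, almost surely, for all $I$, $t$ and $y$,
\begin{equation}\label{eq_ZPhi}
\|z-Z^s\|_I^2\le\Phi_t(I)+te_I(y).
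\end{equation}

For (i), take $t=n$ from Lemma~\ref{lem_scales} and split $[0,N)$ into
intervals of length $n$ and a shorter remainder. For (ii), Kingman's
subadditive ergodic theorem \cite{K68} shows that $\Phi_n([0,N))/N$ and
$\Phi_n([-N,0))/N$ converge almost surely to
$\inf_N\E\Phi_n([0,N))/N\le11\eta$. Use \eqref{eq_ZPhi} and let $\eta\to0$
along a sequence.
\end{proof}

\begin{remark}[Finite forecasts]\label{rem_forecast}
Suppose a controller sees only the next $T\ge m$ values of the data. It can
apply optimal trajectories on consecutive blocks of length $T$. By
\eqref{eq_glue}, its expected cost then exceeds $\E\min J_{[0,N)}$ by at most
$2\bar MN/T+O(1)$. The same bound holds for any controller that minimizes the
expected cost with this information. By Theorem~\ref{thm_universal}(i), its
expected mean square distance to $Z^s$ is asymptotically at most
$11\eta+2n\bar M/T$. This can be made arbitrarily small by taking $T$ large.
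\end{remark}

To pass from outputs to states and controls, we need a third assumption.

\begin{assumption}[Continuity, observability]\label{a_cont}
Almost surely, $V_{[0,m)}$ is continuous on $\X\times\mathcal R(0)$, and any
two complete trajectories with the same outputs coincide.
\end{assumption}

The first condition holds if $\X$ is finite, or if $g$ is continuous and the
input is the freely chosen next state. The second holds if $h$ is injective, or
if $h(x,u)=x$ and $f$ is injective in $u$. By splitting off the first or the
last $m$ steps, we see that $V_I$ inherits a modulus of continuity in each
argument from these steps. In particular, $e_I$ is lower semicontinuous
whenever $|I|\ge m$.

For two trajectories on $I=[i,j)$ with $|I|\ge m$, define the \emph{crossing
cost}
\begin{equation*}
\begin{split}
s_I(y,y')={}&V_I(x(i),x'(j))+V_I(x'(i),x(j))\\
&-V_I(x(i),x(j))-V_I(x'(i),x'(j)).
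\end{split}
\end{equation*}
Let $\Delta(I)\in[0,2M(i)]$ be its supremum over all pairs, or equivalently
over all optimal pairs. If $y,y'$ are optimal, crossing them on a subinterval
$I'$ with $|I'|\ge m$ shows that
\begin{equation}\label{eq_mono}
s_I(y,y')\le s_{I'}(y,y'),\quad\text{hence}\quad\Delta(I)\le\Delta(I').
\end{equation}

We will also cross twice. Let $y,y'$ be any trajectories on $I$, and let
$i+m\le i'\le j'\le j-m$. Let $\hat y$ go optimally from $x'(i)$ to $x(i')$,
follow $y$ until time $j'$, and then go optimally to $x'(j)$. Adding to its
excess the nonnegative excess of the trajectory built with $y$ and $y'$
interchanged, we obtain
\begin{equation}\label{eq_exchange}
\begin{split}
e_I(\hat y)\le{}&e_I(y)+e_I(y')\\
&+s_{[i,i')}(y,y')+s_{[j',j)}(y,y').
\end{split}
\end{equation}

\begin{lemma}\label{lem_Delta}
Under Assumptions~\ref{a_contr}--\ref{a_cont}, almost surely
$\Delta([k,k+N))\to0$ and $\Delta([k-N,k))\to0$ as $N\to\infty$, for every $k$.
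\end{lemma}

\begin{proof}
We treat $[0,N)$. The proof for $[-N,0)$ is the same, and the other cases
follow by stationarity. Fix $\eps>0$. For an integer $\nu>m$, let $E_\nu$ be
the event that $s_{[0,m)}(y,y')\le\eps$ for all trajectories $y,y'$ on
$[-\nu,\nu)$ whose outputs differ by at most $1/\nu$ at every time.

Almost surely some $E_\nu$ occurs. Otherwise, compactness and the continuity of
$V_{[0,m)}$ would yield two complete trajectories with equal outputs and
$s_{[0,m)}\ge\eps$. They would be distinct, contrary to
Assumption~\ref{a_cont}.

Fix $\nu$ with $\Prob(E_\nu)>0$. By the ergodic theorem, the times $k$ at which
the shifted event $\theta^{-k}E_\nu$ occurs have positive density. By
Theorem~\ref{thm_universal}(ii), the outputs of two optimal trajectories on
$[0,N)$ differ by more than $1/\nu$ at only $o(N)$ times, uniformly over all
pairs. So for large $N$, every optimal pair has
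$s_{[k,k+m)}(y,y')\le\eps$ for some $k\in[\nu,N-\nu)$. Now \eqref{eq_mono}
gives $\Delta([0,N))\le\eps$.
\end{proof}

This allows us to transfer Lemma~\ref{lem_abp} to the infinite horizon.

\begin{lemma}\label{lem_infinite}
Let Assumptions~\ref{a_contr}--\ref{a_cont} hold and let $\mathcal T\subset\Z$
be finite. Let $\psi$ be a convex function of
$z_{\mathcal T}=(z(k))_{k\in\mathcal T}$. It may depend measurably on all data
except $(W(k))_{k\in\mathcal T}$. Suppose that the components of its
subgradients on the product of the unit balls have norm at most $r\le1/a$.
Then, with probability at least $e^{-ar|\mathcal T|}$, there are a complete
optimal trajectory $y^*$ and $v\in\partial\psi(z^*_{\mathcal T})$ such that
\begin{equation*}
e(y)\ge B_\psi(z_{\mathcal T},z^*_{\mathcal T},v)
\quad\text{for all complete }y.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal T\subset[-l,l)$ and $L\ge l+m$. Apply Lemma~\ref{lem_abp} to all
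trajectories on $[-L,L)$, conditionally on the data other than
$(W(k))_{k\in\mathcal T}$. By Fatou's lemma, with probability at least
$e^{-ar|\mathcal T|}$ its conclusion holds for infinitely many $L$. Denote the
resulting minimizers and subgradients by $y^L$ and $v^L$. Along a subsequence,
$y^L$ converges pointwise to a complete trajectory $y^*$, and
$v^L\to v\in\partial\psi(z^*_{\mathcal T})$. The trajectory $y^*$ is optimal
because the excess is lower semicontinuous.

Given $y$, use \eqref{eq_exchange} on $[-L,L)$ with $y'=y^L$, $i'=-l$ and
$j'=l$. The trajectory $\hat y$ has the outputs of $y$ on $\mathcal T$ and the
endpoints of $y^L$. Hence
\begin{equation*}
\begin{split}
B_\psi(z_{\mathcal T},z^L_{\mathcal T},v^L)
&\le J_{[-L,L)}(\hat y)-J_{[-L,L)}(y^L)\\
&\le e(y)+\Delta([-L,-l))+\Delta([l,L)).
\end{split}
\end{equation*}
Let $L\to\infty$ and use Lemma~\ref{lem_Delta}.
\end{proof}

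\begin{thm}\label{thm_unique}
Under Assumptions~\ref{a_contr}--\ref{a_cont}, there is almost surely exactly
one complete optimal trajectory $Y^s=(X^s,U^s)$. It is stationary, and its
output is $Z^s$. Almost surely, any trajectories $y_L$ on $[-L,L)$ with excess
tending to zero converge pointwise to $Y^s$. Moreover, there is a random
$\kappa>0$ with $\Prob(\kappa<t)\le2at$ for all $t>0$ such that
\begin{equation}\label{eq_site}
e(y)\ge\kappa|z(0)-Z^s(0)|^2\quad\text{for all complete }y.
\end{equation}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem_infinite} with $\mathcal T=\{0\}$ and $\psi=t|\cdot|^2$,
where $t\le1/(2a)$. With probability at least $e^{-2at}\ge1-2at$, there is a
complete optimal $y^*$ with $e(y)\ge t|z(0)-z^*(0)|^2$ for all complete $y$.
Letting $t\to0$ shows that complete optimal trajectories exist almost surely
and all have the same output at time $0$. By stationarity this is true at every
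time. Assumption~\ref{a_cont} now gives uniqueness, and uniqueness gives
stationarity.

Every pointwise accumulation point of the $y_L$ is complete and optimal, so
$y_L\to Y^s$. Taking measurable minimizers for $y_L$ shows that $Y^s$ is
measurable. Theorem~\ref{thm_universal}(ii) and the ergodic theorem give
$\E|h(Y^s(0))-Z^s(0)|^2=0$. Finally, let $\kappa$ be the largest number in
$[0,1]$ for which \eqref{eq_site} holds.
\end{proof}

\section{STOCHASTIC DISSIPATIVITY AND TURNPIKE}\label{sec_dissi}

Assumptions~\ref{a_contr}--\ref{a_cont} hold throughout this section. We build
the storage function in two steps. The first gives dissipativity without
strictness.

\begin{lemma}\label{lem_hat}
There are stationary continuous functions $\hat\lambda(k,\cdot)$ with
$|\hat\lambda(k,\cdot)|\le M(k)$ such that
\begin{equation*}
\hat\ell_k(y):=\ell_k(y)-\ell_k(Y^s(k))+\hat\lambda(k,x)-\hat\lambda(k+1,x^+)
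\end{equation*}
satisfies $\min_u\hat\ell_k(x,u)=0$ for every $x\in\X$.
\end{lemma}

\begin{proof}
For $L\ge k+m$ put
\begin{equation*}
\Psi_L(k,x)=V_{[k,L)}(x,X^s(L))-J_{[k,L)}(Y^s).
\end{equation*}
Since $Y^s$ is optimal, $\Psi_L(k,X^s(k))=0$, and so
$|\Psi_L(k,\cdot)|\le M(k)$. These functions are equicontinuous in $x$. They
are nonincreasing in $L$, because a trajectory ending in $X^s(L)$ can be
continued along $Y^s$. Hence they converge uniformly to a continuous function
$\Psi(k,\cdot)$, which is stationary. The dynamic programming equation passes
to the limit:
\begin{equation*}
\Psi(k,x)=\min_u\big[\ell_k(x,u)-\ell_k(Y^s(k))+\Psi(k+1,x^+)\big].
\end{equation*}
Take $\hat\lambda=-\Psi$.
\end{proof}

The sum $\sum_{k\in I}\hat\ell_k(y(k))$ differs from $J_I(y)$ by a function of
the endpoints. So a trajectory along which $\hat\ell$ vanishes is optimal.

However, $\hat\ell_k$ has a zero above every state. In the second step we
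therefore add a term that records how expensive it is to arrive at a state.
Averaging a sequence of storage functions to gain strictness is an idea from
weak KAM theory \cite{FS04}.

\begin{thm}\label{thm_dissi}
Under Assumptions~\ref{a_contr}--\ref{a_cont}, the OCP is pathwise strictly
dissipative at $Y^s$, with $|\lambda(k,\cdot)|\le M(k)+1$. Moreover, there is a
deterministic $\alpha\in\K_\infty$ such that
\begin{multline}\label{eq_mean}
\E\big[\ell_k(Y)-\ell_k(Y^s(k))+\lambda(k,X)-\lambda(k+1,X^+)\big]\\
\ge\alpha\big(\E[d(Y,Y^s(k))^2]\big)
\end{multline}
for all $k$ and all random variables $Y=(X,U)\in\Y(D(k))$.
\end{thm}

\begin{proof}
Put $G_0=0$, and for $n\ge1$ let
\begin{equation*}
G_n(k,x)=\min\Big\{1,\ \inf\sum_{l=k-n}^{k-1}\hat\ell_l(y(l))\Big\}.
\end{equation*}
The infimum is over the trajectories on $[k-n,k)$ that end in $x$, with
$\inf\emptyset=\infty$. By compactness, a finite infimum is attained and
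$G_n(k,\cdot)$ is lower semicontinuous. Appending one step gives
\begin{equation*}
G_n(k+1,x^+)\le G_{n-1}(k,x)+\hat\ell_k(y).
\end{equation*}
Define $\lambda=\hat\lambda+\sum_{n\ge1}2^{-n-1}G_n$. The left-hand side of
\eqref{eq_dissi} is then at least
\begin{multline*}
\hat\ell_k(y)+\sum_{n\ge1}2^{-n-1}
\big[G_n(k,x)-G_{n-1}(k,x)-\hat\ell_k(y)\big]\\
=\tfrac12\hat\ell_k(y)+\sum_{n\ge1}2^{-n-2}G_n(k,x)=:\tilde\ell_k(y).
\end{multline*}
The function $\tilde\ell_k$ is nonnegative and lower semicontinuous.

Suppose $\tilde\ell_k(y)=0$. Then $\hat\ell_k(y)=0$, and $x$ is the endpoint of
arbitrarily long trajectories along which $\hat\ell$ vanishes. By compactness
there is such a trajectory on $(-\infty,k)$. Append $y$, and continue forward
with $\hat\ell=0$ by Lemma~\ref{lem_hat}. The result is complete and optimal,
so $y=Y^s(k)$ by Theorem~\ref{thm_unique}.

It follows that
$\mu_k(t)=\inf\{\tilde\ell_k(y):d(y,Y^s(k))\ge t\}$ is positive and
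nondecreasing for $t>0$. Since $d\le1$, inequality \eqref{eq_dissi} holds with
\begin{equation*}
\rho_k(t)=\int_0^t\min\{1,\mu_k(\tau)\}\,d\tau.
\end{equation*}

For \eqref{eq_mean}, fix $t\in(0,1]$ and choose $\eps>0$ with
$\Prob(\rho_0(\sqrt{t/2})<\eps)\le t/4$. If $\E[d(Y,Y^s(k))^2]\ge t$, then
$d(Y,Y^s(k))^2\ge t/2$ with probability at least $t/2$. Hence
$\E\rho_k(d(Y,Y^s(k)))\ge\eps t/4$. The infimum of this expectation over all
such $k$ and $Y$ is therefore a positive nondecreasing function of $t$. The
same integration as above turns it into $\alpha$.
\end{proof}

The turnpike property in probability now follows by the argument of \cite{S23}.
Put $\ell^s=\E\ell_0(Y^s(0))$.

\begin{cor}\label{cor_prob}
Under Assumptions~\ref{a_contr}--\ref{a_cont}, let $Y$ be a random trajectory
on $[0,N)$ with $\E J_{[0,N)}(Y)\le N\ell^s+\delta$. For all $\eps,\eta>0$, the
number of times $k\in[0,N)$ with
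\begin{equation*}
\Prob\big(d(Y(k),Y^s(k))^2\ge\eps\big)>\eta
\end{equation*}
is at most $(\delta+2\bar M+2)/\alpha(\eps\eta)$, independently of $N$.
\end{cor}

\begin{proof}
Summing \eqref{eq_mean} over $k$ bounds the sum of its right-hand sides by
$\delta+2\bar M+2$. By Markov's inequality, each of the times in question
contributes at least $\alpha(\eps\eta)$.
\end{proof}

Exponential convergence requires more than continuity, as
Section~\ref{sec_example} will show. A one-sided condition on the coupling
between the endpoints is enough.

\begin{assumption}[Semiconcavity]\label{a_semi}
The set $\X$ lies in the unit ball of $\R^p$, and $h(x,u)=x$. There is a
constant $\Gamma>0$ such that, almost surely, on $\X\times\mathcal R(0)$,
\begin{equation*}
V_{[0,m)}(x,x')=q(x)+q'(x')-c_0(x,x').
\end{equation*}
Here $q,q'$ are arbitrary random functions, and $c_0:\R^{2p}\to\R$ is convex
and $\Gamma$-Lipschitz. The function $c_0$ depends measurably on the data in
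$[0,m)$ other than $W(0)$.
\end{assumption}

The price $W(0)$ enters $V_{[0,m)}$ only through $\ip{W(0)}{x}$, which belongs
to $q$. Suppose that, apart from terms depending on a single endpoint,
$V_{[0,m)}$ is a function $S$ that satisfies, at each point $\xi_0$ of its
domain,
\begin{equation*}
S(\xi)\le S(\xi_0)+\ip{v}{\xi-\xi_0}+\Gamma'|\xi-\xi_0|^2
\end{equation*}
for some $|v|\le\Gamma'$ and a fixed constant $\Gamma'$. Then we can take for
$c_0$ the supremum of the resulting affine minorants of $\Gamma'|\xi|^2-S$.
This explains the name of the assumption.

\begin{thm}\label{thm_exp}
Let Assumptions~\ref{a_contr}--\ref{a_semi} hold, and put
\begin{equation*}
\nu=\lceil8a\Gamma\rceil,\qquad\gamma=\frac{e^{-\nu-1}}{3\nu m}.
\end{equation*}

(i) There is a stationary, almost surely finite process $\Theta$ such that,
almost surely, every optimal trajectory on every interval $[0,N)$ satisfies
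\begin{equation*}
|x(k)-X^s(k)|\le\Theta(k)\,e^{-\gamma\min\{k,N-k\}},\quad0\le k\le N.
\end{equation*}

(ii) Suppose in addition that $D$ is finitely dependent, that is,
$(D(k))_{k\le0}$ and $(D(k))_{k\ge l}$ are independent for some $l$. Then there
are constants $C,\gamma_0>0$ such that, for $0\le k\le N$,
\begin{equation*}
\E\sup_y|x(k)-X^s(k)|^2\le Ce^{-\gamma_0\sqrt{\min\{k,N-k\}}},
\end{equation*}
where $y$ ranges over the optimal trajectories on $[0,N)$. Furthermore,
$\E\Delta([0,N))\le Ce^{-\gamma_0\sqrt N}$ for $N\ge m$.
\end{thm}

\begin{proof}
(i) Let $c_k=c_0\circ\theta^k$ and $s_k(y)=s_{[k,k+m)}(y,Y^s)$. Denote the
endpoints of $y$ and $Y^s$ on $[k,k+m)$ by $(x,x')$ and $(X,X')$. The terms $q$
and $q'$ cancel in the crossing cost, so
\begin{equation*}
s_k(y)=c_k(x,x')+c_k(X,X')-c_k(x,X')-c_k(X,x').
\end{equation*}
In particular, $s_k(y)\le2\Gamma|x-X|\le4\Gamma$. Applying the subgradient
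inequality at $(X,X')$ to the last two terms gives
\begin{equation}\label{eq_breg}
s_k(y)\le B_{c_k}\big((x,x'),(X,X'),v\big)
\end{equation}
for every $v\in\partial c_k(X,X')$.

Call the block $[k,k+\nu m)$ \emph{good} if
\begin{equation}\label{eq_good}
\min_{0\le l<\nu}s_{k+lm}(y)\le e(y)/4\quad\text{for all complete }y.
\end{equation}
Apply Lemma~\ref{lem_infinite} with $\mathcal T=\{k,k+m,\dots,k+\nu m\}$ and
\begin{equation*}
\psi=\frac4\nu\sum_{l=0}^{\nu-1}c_{k+lm}\big(z(k+lm),z(k+lm+m)\big).
\end{equation*}
This function does not involve the prices at the times in $\mathcal T$, and we
may take $r=8\Gamma/\nu\le1/a$. By Theorem~\ref{thm_unique}, $y^*=Y^s$. By the
sum rule for subdifferentials and \eqref{eq_breg}, the lower bound in
Lemma~\ref{lem_infinite} is at least $(4/\nu)\sum_ls_{k+lm}(y)$. Hence each
block is good with probability at least $e^{-\nu-1}$.

Let $n_L$ be the largest integer such that each of $[-L+m,0)$ and $[0,L-m)$
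contains $n_L$ disjoint good blocks. By the ergodic theorem, the starting times
of good blocks have density at least $e^{-\nu-1}$ on both half-lines. A greedy
choice of disjoint blocks gives
\begin{equation}\label{eq_count}
\liminf_{L\to\infty}n_L/L\ge e^{-\nu-1}/(\nu m)=3\gamma.
\end{equation}

Now let $y$ be optimal on $[-L,L)$, with $L\ge m$. For $-L\le i\le-m$ and
$0\le j\le L-m$, apply \eqref{eq_exchange} on $[i,j+m)$ with $y'=Y^s$,
$i'=i+m$ and $j'=j$. Extend $\hat y$ by $Y^s$ on both sides. This gives a
complete trajectory $y^{ij}$ that has the states of $y$ at the times
$i+m,\dots,j$ and satisfies
\begin{equation}\label{eq_ij}
e(y^{ij})\le s_i(y)+s_j(y).
\end{equation}
Suppose that both $[i+m,0)$ and $[0,j)$ contain a good block. Apply
\eqref{eq_good} to $y^{ij}$ in each of them. We obtain intervals $[i_1,i_1+m)$
and $[j_1,j_1+m)$ inside these blocks such that
\begin{equation*}
s_{i_1}(y)+s_{j_1}(y)\le\tfrac12\big(s_i(y)+s_j(y)\big).
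\end{equation*}

Start with $i=-L$ and $j=L-m$, and repeat this step, using the $n_L$ pairs of
good blocks from the outside inward. For the final pair $i,j$, the bounds
\eqref{eq_site} and \eqref{eq_ij} yield
\begin{equation*}
\kappa|x(0)-X^s(0)|^2\le8\Gamma\,2^{-n_L}.
\end{equation*}
Since $3\log2>2$, it follows from \eqref{eq_count} that
\begin{equation*}
\Theta(0):=2+\sup_{L\ge1}\sup_ye^{\gamma L}|x(0)-X^s(0)|<\infty
\end{equation*}
almost surely, where $y$ ranges over the optimal trajectories on $[-L,L)$.
Shift by $k$ and take $L=\min\{k,N-k\}$ to obtain (i).

(ii) Two optimal trajectories on $[-L,L)$, $L\ge m$, satisfy
$s_{[0,m)}(y,y')\le2\Gamma|x(0)-x'(0)|$. By \eqref{eq_mono} and (i),
$\Delta([-L,L))\le4\Gamma\Theta(0)e^{-\gamma L}$. So for large $L$, an interval
of length $2L$ has $\Delta\le e^{-\gamma L/2}$ with probability at least $1/2$.

An interval $I$ with $|I|\ge3L^2$ contains $L$ such intervals separated by gaps
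of length $L$. Their data are independent for large $L$. Hence, by
\eqref{eq_mono},
\begin{equation}\label{eq_tail}
\Prob\big(\Delta(I)>e^{-\gamma L/2}\big)\le2^{-L}.
\end{equation}
Since $\Delta\le4\Gamma$, this proves the bound on $\E\Delta$.

If $y$ is optimal on $[-T,T)$, then \eqref{eq_site} and \eqref{eq_exchange},
with $y'=Y^s$ and $i'=j'=0$, give
\begin{equation*}
\kappa|x(0)-X^s(0)|^2\le\Delta([-T,0))+\Delta([0,T)).
\end{equation*}
For large $T$ take $L=\lfloor\sqrt{T/3}\rfloor$. By \eqref{eq_tail} and
Theorem~\ref{thm_unique}, all such $y$ satisfy
$|x(0)-X^s(0)|^2\le2e^{-\gamma L/4}$ outside an event of probability at most
$2^{1-L}+2ae^{-\gamma L/4}$. On that event the squared distance is at most $4$.
Take expectations and shift by $k$.
\end{proof}

We finish with a consequence for MPC without terminal conditions. At time $k$,
the controller minimizes $J_{[k,k+N)}$ over the trajectories that start in the
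current state, and it applies the first input.

\begin{thm}\label{thm_mpc}
Under Assumptions~\ref{a_contr}--\ref{a_cont}, almost surely every trajectory
on $[0,\infty)$ satisfies $\liminf_TJ_{[0,T)}/T\ge\ell^s$, and every MPC closed
loop with horizon $N>m$ satisfies
\begin{equation*}
\limsup_{T\to\infty}J_{[0,T)}/T\le\ell^s+\E\Delta([1,N)).
\end{equation*}
The error term tends to zero as $N\to\infty$. Under the hypotheses of
Theorem~\ref{thm_exp}(ii), it is at most $Ce^{-\gamma_0\sqrt{N-1}}$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem_hat}, $J_{[0,T)}(y)-J_{[0,T)}(Y^s)$ differs from
$\sum_{k=0}^{T-1}\hat\ell_k(y(k))\ge0$ by at most $M(0)+M(T)$, which is $o(T)$
almost surely. The ergodic theorem gives the first claim.

Let $y$ be the open-loop solution at time $k$. Let $y'$ start in the same state
and satisfy $\hat\ell=0$ throughout. Cross the two trajectories on
$[k+1,k+N)$. Their total cost rises by at most $\Delta([k+1,k+N))$. The new
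trajectory with the endpoints of $y$ costs at least as much as $y$. The other
one begins with $y(k)$, has the endpoints of $y'$, and therefore costs at most
$\Delta([k+1,k+N))$ more than $y'$. Hence
\begin{equation*}
\hat\ell_k(y(k))\le\Delta([k+1,k+N)).
\end{equation*}
Summation and the ergodic theorem give the second claim. The error term tends to
zero by Lemma~\ref{lem_Delta} and dominated convergence, and its rate is that
of Theorem~\ref{thm_exp}(ii).
\end{proof}

For deterministic problems, this MPC scheme can perform poorly for arbitrarily
long horizons when the optimal operation is periodic \cite{MG16}. The prices
$W(k)$ may, however, be generated by the controller and kept fixed across
successive optimizations. They change the average cost of any trajectory by at
most $\E|W(0)|$. Under Assumptions~\ref{a_contr}--\ref{a_cont}, the closed loop
is then optimal for the unperturbed average cost up to
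$2\E|W(0)|+\E\Delta([1,N))$.

\section{EXAMPLES}\label{sec_example}

\emph{Additive Gaussian disturbances.} Consider a fully actuated, constrained
version of the system in \cite{S23},
\begin{equation*}
X(k+1)=AX(k)+U(k)+\Xi(k),\qquad X(k)\in\X,
\end{equation*}
with stage cost $q(X)+\|U\|_R^2$, where $R>0$. The disturbances $\Xi(k)$ are
i.i.d.\ centered Gaussians with positive definite covariance, and they are
previewed. The set $\X$ is any nonempty compact subset of the unit ball, $q$ is
any continuous function, and $A$ has no eigenvalue on the unit circle.

Use the next state as the input $u$, and put
$\Pi(k)=2A^TR\,\Xi(k)-2R\,\Xi(k-1)$. The stage cost becomes
\begin{multline*}
q(x)+\|u-Ax\|_R^2+\ip{\Pi(k)}{x}\\
+\|\Xi(k)\|_R^2+2\ip{R\,\Xi(k-1)}{x}-2\ip{R\,\Xi(k)}{u}.
\end{multline*}
The second line consists of a term that does not depend on the trajectory and a
telescoping term. It affects only the storage function.

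By the condition on $A$, the spectral density of $\Pi$ is uniformly positive
definite. Thus $\Pi$ has the law of $D+W$, where $W$ is i.i.d.\
$\mathcal N(0,\sigma^2I)$ for a small $\sigma>0$, and $D$ is an independent
stationary Gaussian process without correlations beyond lag one.
Assumptions~\ref{a_contr}--\ref{a_semi} hold with $m=1$, where $c_0$ is a convex
Lipschitz function equal to $\|x'+Ax\|_R^2$ on $\X\times\X$. So the problem is
pathwise strictly dissipative and has an exponential pathwise turnpike, however
small the covariance is.

Without noise, the scalar instance $\X=[-1,1]$, $A=1/2$, $R=1$, $q(x)=-10x^2$
has the two optimal steady states $\pm1$ and is not strictly dissipative.

\emph{Short forecasts do not suffice.} Let $\X=\U=\{0,1\}$, $x^+=u$ and
$\ell_k=|u-x|+W(k)x$, with $W(k)$ uniform on $[-\sigma,\sigma]$. All four
assumptions hold. Suppose that $u(k)$ may depend only on the prices before time
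$k+T$, where $\sigma T<1$, and let $x(0)$ be deterministic.

The price $W(k)$ is independent of $x(k')$ for $k'=\max\{0,k-T+1\}$. Hence
$\E[W(k)x(k)]\ge-\sigma\E|x(k)-x(k')|$. The expected total cost is therefore at
least $1-\sigma T$ times the expected number of switches. It is optimal never
to switch, and the optimal trajectories from $0$ and from $1$ never approach
each other.

\emph{Continuity does not give an exponential rate.} Let $\X=\U$ be the set of
numbers $x=\sum_{j\ge1}x_j3^{-j}$ with digits $x_j\in\{0,1\}$. Take $x^+=u$ and
\begin{equation*}
\ell_k=\sum_{j\ge1}j^{-2}|u_j-x_j|+W(k)x,
\end{equation*}
with $W(k)$ uniform on $[-1,1]$. Assumptions~\ref{a_contr}--\ref{a_cont} hold,
and the digits can be optimized separately. If $2L\,3^{-j}\le j^{-2}$, then
keeping digit $j$ constant on $[-L,L)$ is optimal for either of its two values.
Hence there are optimal trajectories whose distance is at least of order
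$1/(L\log^2L)$ at all times. Assumption~\ref{a_semi} cannot be omitted from
Theorem~\ref{thm_exp}.

\section{SUMMARY}\label{sec_summary}

For controllable systems on compact sets, arbitrarily small previewed random
prices with a regular density create a stationary turnpike for the priced
outputs, without any convexity. Under continuity and observability they also
create pathwise strict dissipativity. For state prices and semiconcave
transition costs, the turnpike is then approached exponentially fast along
almost every path. We do not know whether the doubly exponential constant in
\eqref{eq_n} is necessary, or whether the stretched exponential mean square
bound in Theorem~\ref{thm_exp}(ii) can be made exponential.

\end{document}
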